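# What is a better LLM completion worth?

Claude

*Autonomous unpublished manuscript*

## The Minimax Cost of Generalized Linear Models with Randomly Missing Covariates

**Abstract.** Gradients computed from LLM-completed data are biased. Gupta and Li (2026) respond by moving to less biased, more expensive pipelines as optimization proceeds. We determine what such a task has to cost. We consider a generalized linear model with a monotone Lipschitz link, bounded moments and a strongly convex objective. Each of the $d$ covariates is missing independently with a known probability $p$. Pipeline $\lambda$ costs $c_\lambda\ge1$ per row and predicts the row, independently of the missingness pattern, with weighted root-mean-square error at most $\eta_\lambda\le1$. Let $\Omega(\delta)$ be the bandwidth needed to approximate the link within $\delta$, and set
$$\Phi(\epsilon)=\sup_{\epsilon\le\delta\le1}\ \frac{\delta^2}{\epsilon^2}\,\min_\lambda\ c_\lambda\exp\Big(\frac{p}{1-p}\,\eta_\lambda^2\,\Omega(\delta)^2\Big).$$
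For every such link and every menu of pipelines, the minimax cost of reaching distance $\epsilon$ from the clean solution is $d\,\Phi(\epsilon)$, up to a constant factor in $\epsilon$ and a factor $\exp(O(\sqrt{\log\Phi}))$. The lower bound covers adaptive routing, cascades and free reuse of data. It requires $d\gtrsim\log^3\Phi$ and allows offsets and misspecification. For a family of sinusoidal links it also holds in the well-specified model.

In this setting no pipeline has an accuracy floor. The optimal method assigns pipelines to frequencies of the link, and it can beat the best single pipeline by a power of $1/\epsilon$. If the errors of the $\ell$ pipelines are unknown, the same cost is attainable up to a factor $\ell$ and logarithms, without trusted gradients or complete rows.

## 1 Introduction

Gupta and Li (2026) ask when a downstream optimization task justifies a more expensive large language model (LLM). Their main application is regression with randomly masked covariates. Each model–prompt pipeline completes the table and thereby defines a biased stochastic-gradient oracle. Their algorithm discards an oracle once its bias is too large for the current accuracy, so the least biased pipeline limits the final accuracy. Unknown biases are detected with exact gradients of the clean objective.

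Three questions remain. Is the accuracy limit a property of the data, or of the way the completions are used? What is the least that any method must spend on a given menu? Can fidelity be certified when no clean data exist? We answer these questions for generalized linear models.

Consider an example from Section 4. The link is a probit function of suitable slope. An imperfect pipeline costs $1$ per row, and a clean row costs $\epsilon^{-2}$. Reaching distance $\epsilon$ with clean rows costs $d\epsilon^{-4+o(1)}$. The imperfect pipeline reaches the same accuracy at the same cost, although its error does not shrink with $\epsilon$. Together the two sources cost $d\epsilon^{-3+o(1)}$, and none of these exponents can be improved.

The explanation is that the observed entries reveal a random sample of a pipeline's errors. Correcting with this sample leaves, in the worst case, the equivalent of Gaussian noise in the linear predictor. Such noise hides the high frequencies of the link and barely affects the low ones. A cheap pipeline should therefore handle the smooth part of the link. An expensive one is needed only for the remainder, which is small and takes few samples.

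**Framework for mixed-fidelity completions.** A row consists of covariates $\theta\in\mathbb R^d$, an offset $o$ and a response $y$. The link $u$ is nonconstant, nondecreasing and $L_u$-Lipschitz. Over a closed convex subset $X$ of the unit ball, we seek the minimizer $x^*$ of
$$f(x)=\mathbb E\int_0^{\theta^\top x}\big(u(o+t)-y\big)\,dt,\qquad \nabla f(x)=\mathbb E\big[\theta\,(u(o+\theta^\top x)-y)\big].\tag{1}$$
For $o=0$ this is the objective in Section 2.2 of Gupta and Li, up to a constant. The law of the row is unknown, and the model need not be well specified. We assume that $f$ is $\mu$-strongly convex on $X$ and that
$$\mathbb E[\theta\theta^\top]\preceq AI,\qquad \mathbb E\big[(d+\|\theta\|^2)(u(o+\theta^\top x)-y)^2\big]\le Ad\quad\text{for all }x\in X.\tag{2}$$

Each row also carries completions $\tilde\theta_1,\dots,\tilde\theta_\ell$, which may depend on the row and on each other in any way. Their errors $e_\lambda=\theta-\tilde\theta_\lambda$ satisfy, almost surely,
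$$\|e_\lambda\|^2\le d\,\eta_\lambda^2,\qquad \sup_{x\in X}\sum_i x_i^2e_{\lambda,i}^2\le\eta_\lambda^2,\qquad \eta_\lambda\le1.\tag{3}$$
This holds if every entry is predicted within $\eta_\lambda$. If $X\subseteq[-d^{-1/2},d^{-1/2}]^d$, it only asks that each row have root-mean-square error at most $\eta_\lambda$. Clean data correspond to $\eta_\lambda=0$.

The mask $m\in\{0,1\}^d$ is independent of the row and its completions. Its entries are independent, with $\mathbb P(m_i=0)=p\in(0,1)$ known. Remark 1 treats pipelines that read the observed entries. We write
$$q=1-p,\qquad r=p/q,\qquad \tau_\lambda^2=r\eta_\lambda^2 .$$

A call to pipeline $\lambda$ costs $c_\lambda$, normalized so that $\min_\lambda c_\lambda=1$. It can be made on a fresh i.i.d. row or on any earlier row. It returns $o$, $y$, $m$, the entries $\theta_i$ with $m_i=1$, and $\tilde\theta_\lambda$. Computation and reuse are free. Let $\mathrm{Cost}^*(\epsilon)$ be the smallest worst-case expected cost of guaranteeing $\mathbb E\|\hat x-x^*\|^2\le\epsilon^2$. The worst case is over known sets $X$ and unknown laws that satisfy these assumptions.

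Let $\Omega(\delta)$ be the smallest $\Omega\ge1$ such that $u$ is uniformly within $\delta$ of a function with Fourier spectrum in $[-\Omega,\Omega]$. Define
$$P(\Omega)=\min_\lambda c_\lambda e^{\tau_\lambda^2\Omega^2},\qquad \Phi(\epsilon)=\sup_{\epsilon\le\delta\le1}(\delta/\epsilon)^2P(\Omega(\delta)).\tag{4}$$
We call $P(\Omega)$ the *price of frequency* $\Omega$.

### 1.1 Contributions

- **Switching across frequencies.** Theorem 1 gives a stochastic gradient method of cost $O(d\,\Phi(\epsilon/C)\log^2(1/\epsilon))$. It reaches any accuracy with any menu.

- **A matching lower bound.** For $d\gtrsim\log^3\Phi$, Theorem 2 shows that no adaptive method improves on this by more than a constant in $\epsilon$ and a factor $\exp(O(\sqrt{\log\Phi}))$. For logistic and Huber links the factor is polylogarithmic in $\Phi$. The hard instances use offsets and misspecification. Proposition 1 removes both for sinusoidal links.

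- **The value of an upgrade.** Up to these factors, only the lower convex hull of the points $(\tau_\lambda^2,\log c_\lambda)$ matters. We obtain break-even prices and a criterion for the cheapest pipeline to suffice. Combining pipelines reduces $\Phi$ by at most a factor $\epsilon^{-2}$, and this exponent is best possible.

- **Certification without trusted data.** Theorem 3 attains the cost of Theorem 1, up to a factor $\ell$ and logarithms, knowing only that $\eta_\lambda\le1$.

### 1.2 Related work

**Priced oracles.** The closest work is Gupta and Li (2026), who give upper bounds for stagewise switching. Multilevel gradient methods (Giles, 2008; Hu et al., 2021; Paing and Jacot, 2026) telescope over increasingly accurate oracles, the last of which must be nearly unbiased. We borrow their sample allocation, but we telescope over approximations of the link. Prediction-powered inference (Angelopoulos et al., 2023) corrects machine predictions with a clean sample, which we do not assume.

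**Missing covariates.** Least squares can be debiased exactly (Loh and Wainwright, 2012; Sportisse et al., 2020). For general losses and imputers, Genans and Scornet (2026) mask extra entries and extrapolate. Their bias vanishes at an order equal to the number of maskable columns, while the variance compounds with the order.

Our basic estimator is a tensor product of augmented inverse-probability weights (Robins et al., 1994). This inversion of independent erasures is known from population recovery (Dvir et al., 2012; Polyanskiy et al., 2017), and Goel et al. (2019) apply it to exponentials. Choudhury et al. (2026) study logistic regression with missing covariates. Limits on learning from incomplete rows appear in Bullins et al. (2016) and in the recent preprints arXiv:2612.36050 and arXiv:2612.39885. To our knowledge, the minimax cost of a menu of imputers has not been determined before.

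**Deconvolution.** The factor $e^{\tau^2\Omega^2}$ is familiar from Gaussian measurement error (Fan, 1991; Butucea and Taupin, 2008). Weighting samples of different noise levels frequency by frequency appears in Delaigle and Meister (2008), and Daras et al. (2025) compare the values of noisy and clean samples. In these works the noise law is specified, whereas our errors are arbitrary and unknown. Building hard priors by duality with best approximation follows Lepski et al. (1999).

### 1.3 Notation and organization

The letter $C$ denotes large constants that depend only on $u,p,A,\mu$. In the upper bounds they depend on $u$ only through $L_u$. We assume $\epsilon\le1/C$ throughout. Conditioning on a row includes conditioning on its completions. We write $\Pi_X$ for the Euclidean projection.

Let $\mathbb B_\Omega$ be the space of bounded real functions with spectrum in $[-\Omega,\Omega]$. These are the entire functions of exponential type at most $\Omega$ that are real and bounded on $\mathbb R$. Every $H\in\mathbb B_\Omega$ satisfies the inequality of Duffin and Schaeffer (1937):
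$$H'(t)^2+\Omega^2H(t)^2\le\Omega^2\|H\|_\infty^2.\tag{5}$$

Let $k$ be the density proportional to $(\sin(t/6)/t)^6$, and let $b$ be its convolution with the density proportional to $(1+t^6)^{-1}$. Both have spectrum in $[-1,1]$, and $b(t)\asymp(1+t^6)^{-1}$. Put $b_\Omega(t)=\Omega b(\Omega t)$ and $H_0=u*b$. Then $\|u-H_0\|_\infty\le C$. By (5), all derivatives of $H_0$ of positive order are bounded by $L_u$. Moreover,
$$\Omega(\delta)=\min\{\Omega\ge1:\ \|u-H\|_\infty\le\delta\text{ for some }H\in H_0+\mathbb B_\Omega\}.$$
This minimum, and the distance from $u$ to each $H_0+\mathbb B_\Omega$, are attained by Montel's theorem. The choice $H=u*b_\Omega$ gives $\Omega(\delta)\le C/\delta$ for $\delta\le1$.

Section 2 constructs the estimators. Section 3 gives the upper and lower bounds, and Section 4 interprets them. Section 5 treats unknown fidelity. The longer proofs are in the appendices.

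## 2 Debiasing a completed row

Fix a pipeline and drop its index. Fix $x\in X$ and put $a_i=x_ie_i$. For a function $F$ on $\mathbb R^d$, define
$$\mathcal DF=\int F\,d(\kappa_1\otimes\cdots\otimes\kappa_d),\qquad \kappa_i=\boldsymbol\delta_{\tilde\theta_i}+\frac{m_i}{q}\big(\boldsymbol\delta_{\theta_i}-\boldsymbol\delta_{\tilde\theta_i}\big),$$
where $\boldsymbol\delta$ denotes a point mass. The signed measure $\kappa_i$ involves $\theta_i$ only if that entry is observed. Given the row, the $\kappa_i$ are independent with means $\boldsymbol\delta_{\theta_i}$. Hence
$$\mathbb E[\mathcal DF\mid\text{row}]=F(\theta).\tag{6}$$

For general $F$ the variance can be exponential in $d$. For band-limited functions of the linear predictor, it is controlled by an observable quantity.

**Lemma 1 (Observable envelope).** *Let $H\in\mathbb B_\Omega$ and $F(\vartheta)=\vartheta H(o+\vartheta^\top x)$. For $0\le i\le d$, set $G_i=\mathbb E[\mathcal DF\mid\mathrm{row},m_1,\dots,m_i]$ and*
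$$M_i=\prod_{j\le i}\Big(1+m_j\frac p{q^2}\min\{4,\Omega^2a_j^2\}\Big)^{1/2},\qquad N_i=\Big(\frac{\|\tilde\theta\|}{\sqrt d}+\frac1q\Big)M_i .$$
*Then $\|G_i\|\le\sqrt d\,\|H\|_\infty N_i$. The envelope $N:=N_d\ge1$ is observable, and $\mathbb EN^2\le Ce^{\tau^2\Omega^2}$.*

*Proof.* Let $S_aH(t)=(H(t+a)-pH(t))/q$. The operator $S_a$ preserves $\mathbb B_\Omega$. If $\|H\|_\infty<1$, then (5) shows that $\psi=\arccos H$ is $\Omega$-Lipschitz. With $\Delta=\psi(t+a)-\psi(t)$,
$$S_aH(t)=\operatorname{Re}\big[e^{\mathrm i\psi(t)}(e^{\mathrm i\Delta}-p)/q\big],\qquad |e^{\mathrm i\Delta}-p|^2=q^2+p(2-2\cos\Delta).$$
By homogeneity, the norm of $S_a$ on $\mathbb B_\Omega$ is at most $(1+pq^{-2}\min\{4,\Omega^2a^2\})^{1/2}$.

The vector $G_i$ integrates $F$ against $\kappa_j$ for $j\le i$ and against $\boldsymbol\delta_{\theta_j}$ for $j>i$. On the scalar factor $H$, each integration acts as $S_{a_j}$ (if $j\le i$ and $m_j=1$), as the identity, or as a translation.

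In coordinate $j$ of $F$, write $\vartheta_j=\tilde\theta_j+(\vartheta_j-\tilde\theta_j)$. The first term contributes at most $|\tilde\theta_j|M_i\|H\|_\infty$. The second turns the $j$-th measure into a point mass of absolute weight at most $|e_j|/q$. It therefore contributes at most $|e_j|M_i\|H\|_\infty/q$. Since $\|e\|\le\sqrt d$, the bound on $G_i$ follows.

Finally, $\mathbb E[M_d^2\mid\text{row}]\le\prod_j(1+r\Omega^2a_j^2)\le e^{\tau^2\Omega^2}$ by (3), and $\mathbb E\|\tilde\theta\|^2\le Cd$. ∎

The lowest band contains the response and may be unbounded. It is handled by the next lemma, proved in Appendix A.

**Lemma 2 (Lowest band).** *For $F_0(\vartheta)=\vartheta(H_0(o+\vartheta^\top x)-y)$ and any pipeline, $\mathbb E\|\mathcal DF_0\|^2\le Cd$.*

**Remark 1 (Pipelines that read observed entries).** As in Genans and Scornet (2026), hide each observed entry with probability $h/q$, where $0<h\le q$, and prompt the LLM with the rest. The shown entries have $e_i=0$. Given the row, the hidden set and the answer, each hidden entry is known to us independently with probability $h/(p+h)$. All our upper bounds therefore apply with $r=p/h$, provided the resulting completions satisfy (3).

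## 3 Known fidelity: cost-aware frequency switching

### 3.1 The algorithm

Let $\delta_j=2^{-j}$ and $J=\lceil\log_2(2\sqrt A/(\mu\epsilon))\rceil$. Set $\Omega_0=1$. For $1\le j\le J$, let $\Omega_j=\Omega(\delta_j)$ and choose $H_j\in H_0+\mathbb B_{\Omega_j}$ with $\|u-H_j\|_\infty\le\delta_j$. Define
$$F_j(\vartheta)=\vartheta\,(H_j-H_{j-1})(o+\vartheta^\top x).$$
Here $H_j-H_{j-1}\in\mathbb B_{\Omega_j}$ has supremum norm at most $C\delta_j$. Telescoping and (2) give
$$\Big\|\sum_{j=0}^J\mathbb EF_j(\theta)-\nabla f(x)\Big\|\le\sqrt A\,\delta_J\le\frac{\mu\epsilon}2.\tag{7}$$

> **Algorithm 1: Frequency switching**
>
> 1. For $0\le j\le J$, choose $\lambda_j$ attaining $P(\Omega_j)$ and put $V_j=\exp(\tau_{\lambda_j}^2\Omega_j^2)$. Choose probabilities $w_j\propto\delta_j\sqrt{V_j/c_{\lambda_j}}$ and a point $x_1\in X$.
> 2. For $t=1,\dots,n$, draw $j\sim w$ and call $\lambda_j$ on a fresh row. With $F_j$ formed at $x_t$, set
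> $$x_{t+1}=\Pi_X\Big(x_t-\frac{2}{\mu(t+1)}\cdot\frac{\mathcal DF_j}{w_j}\Big).$$
> 3. Return $x_{n+1}$.

**Theorem 1 (Upper bound).** *Under the assumptions of Section 1, and for a suitable $n$, Algorithm 1 achieves $\mathbb E\|x_{n+1}-x^*\|^2\le\epsilon^2$ at expected cost at most*
$$\frac{Cd}{\epsilon^2}\Big(\sum_{j=0}^J\delta_j\sqrt{P(\Omega_j)}\Big)^2\le Cd\,\Phi(\epsilon/C)\log^2(1/\epsilon).\tag{8}$$

*Proof.* By (6) and (7), the stochastic gradient has bias at most $\mu\epsilon/2$. By Lemmas 1 and 2, its second moment is at most $S^2=Cd\sum_j\delta_j^2V_j/w_j$.

Write $R_t=\mathbb E\|x_t-x^*\|^2$ and $\gamma_t=2/(\mu(t+1))$. Strong convexity and Young's inequality give
$$R_{t+1}\le(1-\mu\gamma_t)R_t+\gamma_t\mu\epsilon^2/4+\gamma_t^2S^2 .$$
Multiplying by $t(t+1)$ and summing yields $R_{n+1}\le\epsilon^2/4+4S^2/(\mu^2n)$. Take $n=\lceil8S^2/(\mu\epsilon)^2\rceil$.

The expected cost is $n\sum_jw_jc_{\lambda_j}$, and our choice of $w$ bounds it by the left side of (8). The inequality in (8) follows from $\delta_j^2P(\Omega_j)\le\delta_J^2\Phi(\delta_J)$ and $\delta_J\asymp\epsilon$. ∎

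### 3.2 A matching lower bound

Define $\Phi^-$ as in (4), with $\Omega(\delta)$ replaced by $(\Omega(\delta)-2)_+$.

**Theorem 2 (Lower bound).** *For every link $u$ there are $A_0,\mu_0>0$ such that the following holds whenever $A\ge A_0$ and $\mu\le\mu_0$. For every menu, $\mathrm{Cost}^*(\epsilon)\ge d/(C\epsilon^2)$. If $\Lambda=\log\Phi(\epsilon)$ and $d\ge C\Lambda^3$, then*
$$\mathrm{Cost}^*(\epsilon)\ge\frac{d\,\Phi^-(C\epsilon)}{C\Lambda^{10}}.$$

*Proof sketch.* Suppose that $u$ cannot be approximated within $\delta$ at bandwidth $\Omega$. Duality gives a perturbation of the law of the linear predictor $z$ that shifts the gradient by order $\delta$ and contains no frequency below $\Omega$.

We realize the errors of all pipelines as one Brownian motion stopped at different times. Its covariance is inflated along the all-ones direction. This barely changes the errors in (3). Yet pipeline $\lambda$, all coarser pipelines and the observed entries together reveal $z$ only up to Gaussian noise of variance close to $\tau_\lambda^2$.

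A call then yields information of order $e^{-\tau_\lambda^2\Omega^2}\le c_\lambda/P(\Omega)$, whatever is already known about its row. Assouad's method completes the argument. The full proof is in Appendix B. ∎

Some condition on $d$ is necessary, because a fraction $q^d$ of the rows is complete.

**Corollary 1 (Minimax cost).** *Under the conditions of Theorem 2, including $d\ge C\Lambda^3$,*
$$d\,\Phi(C\epsilon)\,e^{-C\sqrt\Lambda}\ \le\ \mathrm{Cost}^*(\epsilon)\ \le\ Cd\,\Phi(\epsilon/C)\log^2(1/\epsilon).$$
*For the logistic and Huber links, $e^{-C\sqrt\Lambda}$ can be replaced by $\Lambda^{-10}/C$.*

*Proof.* Let $\delta\ge\epsilon$ and $\Omega=(\Omega(\delta)-2)_+$, and let $\lambda$ attain $P(\Omega)$. Since $P(\Omega)\le e^\Lambda$, we have $\tau_\lambda\Omega\le\sqrt\Lambda$. Hence
$$P(\Omega(\delta))\le c_\lambda e^{\tau_\lambda^2(\Omega+2)^2}\le P(\Omega)e^{C\sqrt\Lambda}.$$
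For the two named links, Table 1 gives $\Omega(\delta/C)\ge\Omega(\delta)+2$ for all $\delta\le1$. Thus $\Phi^-(\epsilon)\ge\Phi(C\epsilon)$. ∎

For a particular link, a well-specified model can be easier. The next result shows that well-specification alone does not improve the formula. Its links are Lipschitz and strongly monotone, as Gupta and Li assume.

**Proposition 1 (Well-specified models).** *Let $u(z)=z+\delta\sin(\bar\Omega z)$, where $\bar\Omega\ge2$ and $C\epsilon\le\delta\le1/(2\bar\Omega)$. Let $\Lambda=\log((\delta/\epsilon)^2P(\bar\Omega))$ and $d\ge C\Lambda^3$. Restrict attention to instances with $o=0$, interior $x^*$ and $\mathbb E[y\mid\theta]=u(\theta^\top x^*)$. Accuracy $\epsilon$ still costs at least*
$$\frac{d\,(\delta/\epsilon)^2P(\bar\Omega-1)}{C\Lambda^{10}} .$$
*Here $A$ and $1/\mu$ are sufficiently large absolute constants, and $C$ depends only on $p$.*

For these links, Theorem 1 gives the upper bound $Cd\epsilon^{-2}(1+\delta^2P(\bar\Omega))$.

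## 4 When does a better pipeline pay off?

The downstream task enters (4) only through $\Omega(\delta)$. Table 1 lists four examples with a fixed slope $\gamma>0$, computed in Appendix C. Huber regression corresponds to taking $y=0$ and $o$ equal to minus the label. Throughout this section, $A$ and $\mu$ are as in Theorem 2.

**Table 1.** Bandwidths, and the value of $\tau$ below which the cheapest pipeline suffices (to leading order).

| Link | $\Omega(\delta)$ | Threshold for $\tau$ |
|---|---|---|
| Linear | $1$ | always suffices |
| Probit, $\mathbb P(\mathcal N(0,1)\le\gamma z)$ | $\gamma\sqrt{2\log(1/\delta)}+O(1)$ | $1/\gamma$ |
| Logistic, $(1+e^{-\gamma z})^{-1}$ | $(\gamma/\pi)\log(1/\delta)+O(1)$ | $(\pi/\gamma)\sqrt{2/\log(1/\epsilon)}$ |
| Huber, $\gamma z$ clipped to $[-1,1]$ | $\Theta(1/\delta)$ | $\Theta(\epsilon\sqrt{\log(1/\epsilon)})$ |

The last column comes from the following criterion, which is Theorems 1 and 2 applied to a single pipeline.

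**Corollary 2 (Whether to upgrade).** *Let pipeline 1 have price $1$, and let $D\ge0$.*

*(a) Suppose that $\tau_1^2\Omega(\delta)^2\le2\log(1/\delta)+D$ for all $\delta\in[\epsilon/C,1]$. Then adding more expensive pipelines reduces the minimax cost by at most a factor $Ce^D\log^2(1/\epsilon)$.*

*(b) Suppose that $\tau_1^2(\Omega(\delta)-2)_+^2\ge2\log(1/\delta)+D$ for some $\delta\in[C\epsilon,1]$. Let $d\ge C\Lambda^3$, with $\Lambda$ computed for pipeline 1 alone. Then clean rows lower the minimax cost at any price below $e^D/(C\Lambda^{10})$.*

For linear regression, the left side of (8) is $O(d/\epsilon^2)$. At fixed $p$, an upgrade then changes the minimax cost by at most a constant factor.

**Dominated pipelines.** The quantity $\log P(\Omega)$ is the minimum of a linear function over the points $(\tau_\lambda^2,\log c_\lambda)$. Deleting a pipeline that is not a vertex of their lower convex hull leaves $\Phi$ and $\Phi^-$ unchanged. A middle-tier model can thus be redundant even when no competitor is both cheaper and more accurate. To affect $\Phi$, its price must lie below the geometric interpolation of its neighbors' prices.

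**Break-even prices.** Pipeline $\lambda$ attains the price of the band of amplitude $\delta$ exactly when
$$c_\lambda\le\min_{\lambda'\ne\lambda}c_{\lambda'}\exp\big((\tau_{\lambda'}^2-\tau_\lambda^2)\,\Omega(\delta)^2\big).$$
For a fixed gain in accuracy, this premium is constant for the linear link. It is polynomial in $1/\delta$ for the probit link, quasi-polynomial for the logistic link, and exponential in $1/\delta^2$ for the Huber link.

**Comparison with the best fixed pipeline.** For unbiased oracles, Gupta and Li show that their stagewise switching saves at most a factor of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. Switching across frequencies can save much more. Let $\Phi_\lambda$ denote (4) for pipeline $\lambda$ alone.

**Corollary 3 (Gain from combining).** *For every link and menu, $\min_\lambda\Phi_\lambda(\epsilon)\le\epsilon^{-2}\Phi(\epsilon)$.*

*Conversely, fix $a>1$ and take the probit link. Let one pipeline have price $1$ and $\gamma^2\tau^2=a$, and let clean rows cost $\epsilon^{-2(a-1)}$. For $d\ge C\log^3(1/\epsilon)$, either source alone has minimax cost $d\epsilon^{-2a+o(1)}$. The two together have minimax cost*
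$$d\,\epsilon^{-2a+2(1-1/a)+o(1)} .$$

*Proof.* If $\lambda$ attains $P(\Omega(\epsilon))$, then $\Phi_\lambda(\epsilon)\le\epsilon^{-2}P(\Omega(\epsilon))\le\epsilon^{-2}\Phi(\epsilon)$.

In the example, $e^{\tau^2\Omega(\delta)^2}=\delta^{-2a}\epsilon^{o(1)}$ uniformly over $\delta\in[\epsilon/C,1]$. The supremum of $(\delta/\epsilon)^2\min\{\delta^{-2a},\epsilon^{-2(a-1)}\}$ is attained at $\delta=\epsilon^{1-1/a}$. Apply Corollary 1 to each of the three menus. ∎

## 5 Unknown fidelity: certification without trusted data

Suppose now that the $\eta_\lambda$ are unknown. The estimators remain unbiased, but their variances could be dominated by events too rare to appear in a sample. Truncating at the envelope solves this problem, because one bounded observable statistic then controls both the variance and the bias.

**Lemma 3 (Self-certifying truncation).** *In the setting of Lemma 1, let $T\ge1$, $G=\mathcal DF\cdot\mathbf 1\{N\le T\}$ and $v_T=\mathbb E\min\{N,T\}^2$. Then*
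$$\mathbb E\|G\|^2\le d\|H\|_\infty^2v_T,\qquad \|\mathbb EG-\mathbb EF(\theta)\|\le C\sqrt d\,\|H\|_\infty\,v_T/T .$$

*Proof.* The first bound is immediate from Lemma 1. For the second, let $\sigma$ be the first $i\in\{0,\dots,d\}$ with $N_i>T$, and $\sigma=\infty$ if there is none. Since $N_i$ is nondecreasing, $\{N>T\}=\{\sigma\le d\}$. Since $G_i$ is a martingale,
$$\mathbb EF(\theta)-\mathbb EG=\mathbb E[G_d\mathbf 1\{\sigma\le d\}]=\mathbb E[G_\sigma\mathbf 1\{\sigma\le d\}].$$
If $1\le\sigma\le d$, then $N_\sigma\le T(1+p)/q$. If $\sigma=0$, then $N_\sigma\le N_0^2/T$. By Lemma 1 the bias is at most
$$\sqrt d\,\|H\|_\infty\big(CT\,\mathbb P(N>T)+\mathbb EN_0^2/T\big).$$
Now use $T^2\mathbb P(N>T)\le v_T$, $\mathbb EN_0^2\le C$ and $v_T\ge1$. ∎

Let $L=AL_u$, which is a Lipschitz constant of $\nabla f$. Set
$$\epsilon'=\frac{\epsilon}{C(J+1)},\qquad n_j=\Big\lceil\frac{d\delta_j^2}{\epsilon'^2}\Big\rceil,\qquad\alpha=\epsilon^3,\qquad K=\lceil C\log(1/\epsilon)\rceil .$$
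List the pairs $(\lambda,V)$ with $V\in\{1,2,4,\dots\}$ in nondecreasing order of $c_\lambda V$.

> **Algorithm 2: Self-certified frequency switching**
>
> Start from $x_1\in X$. For $t=1,\dots,K$, do the following at $x=x_t$, always on fresh rows.
>
> 1. **Certify.** For each $j=1,\dots,J$, go through the list until a pair is accepted. For the $i$-th pair $(\lambda,V)$, put $T=V\sqrt{n_j}$ and make $\lceil3n_jV\log(i^2/\alpha)\rceil$ calls to $\lambda$. Accept if the average of $\min\{N,T\}^2$ at bandwidth $\Omega_j$ is at most $2V$.
> 2. **Estimate.** For $j\ge1$, let $\hat g_j$ average $\mathcal DF_j\mathbf 1\{N\le T\}$ over $n_jV$ calls, using the accepted pair. Let $\hat g_0$ average $\mathcal DF_0$ over $n_0$ calls to the cheapest pipeline.
> 3. **Update.** Set $x_{t+1}=\Pi_X\big(x_t-\mu L^{-2}\sum_j\hat g_j\big)$.

**Theorem 3 (Unknown fidelity).** *Under the assumptions of Section 1, Algorithm 2 achieves $\mathbb E\|x_{K+1}-x^*\|^2\le\epsilon^2$ without using the values $\eta_\lambda\in[0,1]$. Its expected cost is at most $C\ell d\,\Phi\log^5(\ell\Phi)$, where $\Phi=\Phi(\epsilon/C)$ is computed from the true values.*

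*Proof.* **1°. The tests.** The averaged variables lie in $[0,n_jV^2]$. By the multiplicative Chernoff bounds, the $i$-th pair is accepted with probability at most $\alpha/i^2$ if $v_T\ge4V$. It is rejected with probability at most $\alpha/i^2$ if $v_T\le V$.

Let $\mathcal G_t$ be the event that every pair accepted in the first $t$ iterations has $v_T<4V$. Then $\mathbb P(\mathcal G_K^c)\le2\alpha KJ\le\epsilon^2/8$.

**2°. Accuracy.** Condition on the history up to the end of the tests in iteration $t$. On $\mathcal G_t$, Lemmas 2 and 3 show that each $\hat g_j$ has bias at most $C\epsilon'$ and variance at most $C\epsilon'^2$.

The exact projected step fixes $x^*$ and contracts by $\varrho=(1-\mu^2/L^2)^{1/2}$. Let $Z_t$ be the $L^2$ norm of $(x_{t+1}-x^*)\mathbf 1_{\mathcal G_t}$. By (7),
$$Z_t\le\varrho Z_{t-1}+\mu L^{-2}\big(C(J+1)\epsilon'+\sqrt A\,\delta_J\big).$$
In this algorithm we take $J$ larger by $2$ than in Section 3.1, so that $\sqrt A\delta_J\le\mu\epsilon/8$. Since $1-\varrho\ge\mu^2/(2L^2)$, the choices of $\epsilon'$ and $K$ give $Z_K\le\epsilon/2$. The diameter of $X$ is at most $2$, so $\mathcal G_K^c$ contributes at most $\epsilon^2/2$ to the mean squared error.

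**3°. Cost.** Fix $t$ and $j\ge1$, and write $P_j=P(\Omega_j)$. By Lemma 1, some pair $(\lambda^*,V^*)$ has $\mathbb EN^2\le V^*$ and $c_{\lambda^*}V^*\le CP_j$. Each pair $(\lambda^*,2^sV^*)$ with $s\ge0$ is rejected with conditional probability at most $\alpha$.

At most $\ell(s+C+\log_2P_j)$ pairs come no later than $(\lambda^*,2^sV^*)$ in the list. Their values $c_\lambda V$ sum to at most $C\ell2^sP_j$. The expected cost of the band is therefore at most
$$\sum_{s\ge0}\alpha^s\,C\ell2^sP_jn_j\log\frac{\ell(s+C+\log_2P_j)}{\alpha}\le C\ell P_jn_j\log(\ell\Phi).$$
Finally, $P_jn_j\le CdJ^2\Phi$ and $n_0\le CdJ^2\Phi$. There are $K(J+1)=O(\log^2\Phi)$ bands to estimate in total. ∎

## 6 Concluding remarks

When covariates are missing independently, the minimax value of a completion pipeline is described by its price and the single number $\tau_\lambda$. The downstream task is described by the bandwidth of its link. A more accurate LLM is never needed for convergence. It is worth buying when it lowers the price of the frequencies that determine the supremum in (4).

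The analysis relies on a known independent mask and on the almost-sure error bound (3). We count calls and not arithmetic. As written, $\mathcal DF$ has exponentially many terms, although it factorizes over coordinates at each frequency. It remains open whether the factor $\ell$ in Theorem 3 is necessary, and what replaces $\Omega(\delta)$ for a fixed link in the well-specified model.

## A Proof of Lemma 2

Write $\kappa_i=\boldsymbol\delta_{\theta_i}+(m_i/q-1)(\boldsymbol\delta_{\theta_i}-\boldsymbol\delta_{\tilde\theta_i})$. The variables $m_i/q-1$ are independent, with mean $0$ and variance $r$. Therefore
$$\mathbb E[\|\mathcal DF_0\|^2\mid\text{row}]=\sum_{S\subseteq[d]}r^{|S|}\|\Delta_SF_0\|^2 .$$
Here $\Delta_SF_0$ is the mixed difference in the coordinates $S$. It equals the average of $(\prod_{i\in S}e_i\partial_i)F_0$ over the box in which those coordinates run from $\tilde\theta_i$ to $\theta_i$ and the others equal $\theta_i$.

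Let $h=H_0-y$ and $a_S=\prod_{i\in S}a_i$, and let $\mathbf 1_j$ be the $j$-th coordinate vector. Then
$$\Big(\prod_{i\in S}e_i\partial_i\Big)F_0(\vartheta)=a_S\,h^{(|S|)}\vartheta+\sum_{j\in S}e_j\,a_{S\setminus j}\,h^{(|S|-1)}\mathbf 1_j,$$
with the derivatives evaluated at $o+\vartheta^\top x$.

The undifferentiated $h$ occurs only if $|S|\le1$. Its argument is then within $1$ of $o+\theta^\top x$, because $|a_j|\le1$. So every factor $h^{(\cdot)}$ is bounded by $Y=|u(o+\theta^\top x)-y|+C$. Also $\|\vartheta\|\le\|\theta\|+\sqrt d$, and $\sum_Sr^{|S|}a_S^2\le e^r$. The sum is thus at most
$$2e^rY^2\big((\|\theta\|+\sqrt d)^2+rd\big),$$
whose expectation is at most $Cd$ by (2). ∎

## B Proofs in Section 3

### B.1 Gaussian smoothing of a high-frequency perturbation

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Convolution with $\varphi_0$ is the identity.

**Lemma 4.** *Let $\nu,\pi\in L^1(\mathbb R)$ satisfy*
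$$\hat\nu=0\text{ on }[-\Omega,\Omega],\qquad|\nu|\le\pi,\qquad|\nu|*b_\Omega\le\pi.\tag{9}$$
*Then for every $\sigma\ge0$, pointwise,*
$$|\nu*\varphi_\sigma|\le\min\{1,\ C(1+\sigma\Omega)^{10}e^{-\sigma^2\Omega^2/2}\}\ \pi*\varphi_\sigma .$$

*Proof.* The bound with $1$ is clear, and it suffices when $a=\sigma\Omega\le2$. Otherwise rescale so that $\sigma=1$ and $\Omega=a$. Choose a smooth even $\chi$ that vanishes on $|\omega|\le a-1/a$, equals $1$ on $|\omega|\ge a$, and has $|\chi^{(i)}|\le Ca^i$ for $i\le6$.

Let $\hat\psi(\omega)=\chi(\omega)e^{-\omega^2/2}$, so that $\nu*\varphi_1=\nu*\psi$. Both $|\hat\psi|$ and $|\hat\psi^{(6)}|$ are at most $C\omega^6e^{-\omega^2/2}\mathbf 1\{|\omega|\ge a-1/a\}$. Fourier inversion gives
$$|\psi(t)|\le Ca^5e^{-a^2/2}(1+t^6)^{-1}.$$
On the other hand, $b_a(t)\ge a^{-5}(1+t^6)^{-1}/C$, and hence the same bound holds for $b_a*\varphi_1$. So $|\psi|\le Ca^{10}e^{-a^2/2}\,b_a*\varphi_1$. Convolve with $|\nu|$ and use (9). ∎

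### B.2 The information bought by one call

In this subsection, constants depend only on $p$. Fix $\Omega\ge1$, $\beta\in(0,1/2]$ and $\Lambda\ge C$ such that $P(\Omega)\le e^\Lambda$ and $d\ge C\Lambda^3$. Let $\pi(\zeta,z)$ be a probability density, where $z\in\mathbb R$ and $\zeta$ is side information that determines $(o,y)$. Let $\nu_\pm(\zeta,z)$ be such that, for each $\zeta$, the functions $\nu_\pm(\zeta,\cdot)$ and $\pi(\zeta,\cdot)$ satisfy (9).

Split the coordinates into blocks of sizes $d_1=\lfloor d/4\rfloor$ and $d_2=d-d_1$. Let $\iota=(1,\dots,1)/\sqrt{d_1}\in\mathbb R^{d_1}$ and $Q=I-\iota\iota^\top$. Set
$$X=\Big\{(x',x''):\ \|x'\|_\infty^2\le\frac{1+1/\Lambda}{4d_1},\ \ \|x''\|\le\frac12\Big\},\qquad x_0=(\iota/2,0).$$

For $v\in\{\pm1\}^{d_2}$, a *hard row* is generated as follows.

1. Draw $\xi$ uniformly from $\{\pm\sqrt{d_2}\,\mathbf 1_j:j\le d_2\}$, and put $s=\langle v,\xi\rangle/\sqrt{d_2}\in\{\pm1\}$.
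2. Draw $(\zeta,z)$ from $\pi+\beta\nu_s$, which is a probability density by (9).
3. Draw an independent Brownian motion $R$ in $\mathbb R^{d_1}$ with covariance $I+\Lambda\iota\iota^\top$ per unit time.
4. Set $\theta=\big(2(z-o)\iota+2QR(1),\ \xi\big)$, so that $o+\theta^\top x_0=z$.

The completions are
$$\tilde\theta_\lambda=\theta-(2R(t_\lambda),0),\qquad t_\lambda=\Big(1-\frac3\Lambda\Big)\frac{j_\lambda}{r\Omega^2},\qquad j_\lambda=\big\lfloor\min\{\tau_\lambda^2\Omega^2,\Lambda\}\big\rfloor .$$
There is one exception. If $\|R(t_\lambda)\|^2>(1+2/\Lambda)d_1t_\lambda$ for some $\lambda$, then every pipeline returns $\theta$. Since $t_\lambda\le(1-3/\Lambda)\eta_\lambda^2$, condition (3) holds surely. The completions are independent of the mask.

**Lemma 5.** *Let the rows be hard rows, possibly mixed in a fixed proportion with exactly completed rows whose law does not depend on $v$. Suppose that, for every $v$, a method has expected cost at most $\mathcal C$ and estimates $v$ with an expected fraction of wrong signs at most $1/3$. Then*
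$$\mathcal C\ge d\,\min\Big\{e^\Lambda,\ \frac{P(\Omega)}{C\beta^2\Lambda^{10}}\Big\}.$$

*Proof.* **1°. An idealized experiment.** Assume $\mathcal C\le de^\Lambda$. Stop the method before it spends more than $100\,\mathcal C$. This changes its output with probability at most $1/100$, and it now sees at most $100de^\Lambda$ rows.

Let $\hat p=1-\hat q$ be the missing fraction in the first block. In the idealized experiment, we drop the exception and condition each mask on $|\hat p-p|\le1/\Lambda$.

For $t>0$, the variable $\|R(t)\|^2/t$ is distributed as $\chi^2_{d_1-1}+(1+\Lambda)\chi_1^2$. There are at most $\Lambda+1$ distinct values $t_\lambda$. By chi-square and binomial tail bounds, a row can be coupled to its idealized version except with probability $C\Lambda e^{-d/(C\Lambda^2)}$. Since $d\ge C\Lambda^3$, the two experiments agree with probability at least $99/100$. The expected error fraction in the idealized experiment is thus at most $1/3+2/100$.

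**2°. Reduction to Gaussian noise.** We tell the method which rows are hard. For a hard row, let $\mathcal F_t$ be generated by:

- $\xi$, $\zeta$ and the mask;
- the increments $R(t')-R(t)$ for $t'\ge t$;
- the unmasked coordinates of $R(t)$;
- the scalar $W_t=z-\langle\iota,R(t)\rangle$.

These $\sigma$-fields grow as $t$ decreases. The first block of $\tilde\theta_\lambda$ equals $2(W_{t_\lambda}-o)\iota+2Q(R(1)-R(t_\lambda))$. Adding the unmasked coordinates of $2R(t_\lambda)$ gives the observed entries of that block. Thus $\mathcal F_{t_\lambda}$ contains the whole answer to a call to $\lambda$, and we may let the call reveal $\mathcal F_{t_\lambda}$.

Write $R(t)=\sqrt t(Z+\sqrt\Lambda Z_0\iota)$ with independent standard Gaussians $Z$ and $Z_0$. Given the unmasked coordinates, $Z_0$ has variance $1/(1+\Lambda\hat q)$. So $\langle\iota,R(t)\rangle$ is conditionally Gaussian, with a known mean and with variance
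$$\sigma_t^2=t\Big(\hat p+\frac{\Lambda\hat p^2}{1+\Lambda\hat q}\Big)=t\,\frac{\hat p(1+\Lambda)}{1+\Lambda\hat q}=tr\big(1+O(1/\Lambda)\big).$$
In particular, $\sigma_{t_\lambda}^2\Omega^2=j_\lambda+O(1)$.

The pair $(R,m)$ is independent of $(\xi,\zeta,z)$. Hence the law on $\mathcal F_t$ has density $1+\beta\rho_{s,t}$ relative to the law for $\beta=0$, where
$$\rho_{s,t}=\frac{\nu_s(\zeta,\cdot)*\varphi_{\sigma_t}}{\pi(\zeta,\cdot)*\varphi_{\sigma_t}}$$
is evaluated at $W_t$ plus the known mean. Lemma 4 gives $|\rho_{s,t}|\le1$ and
$$\rho_{s,t_\lambda}^2\le C\Lambda^{10}e^{-j_\lambda}\le C\Lambda^{10}c_\lambda/P(\Omega).\tag{10}$$
The last step uses the definition of $P(\Omega)$ if $\tau_\lambda^2\Omega^2\le\Lambda$. Otherwise it uses $P(\Omega)\le e^\Lambda$ and $c_\lambda\ge1$.

**3°. Adaptive calls.** Suppose a call refines a row from $\mathcal F_{t'}$ to $\mathcal F_t$, where $t=t_\lambda<t'$. Rows are independent. So, given the history, the new information has density
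$$\frac{1+\beta\rho_{s,t}}{1+\beta\rho_{s,t'}}$$
relative to its conditional law for $\beta=0$. For a fresh row we first condition on $\xi$, whose law does not depend on $v$, and the denominator is $1$. Calls with $t\ge t'$ reveal nothing new.

The variable $\rho_{s,t'}$ is a conditional expectation of $\rho_{s,t}$ under $\beta=0$, so it also obeys (10). The conditional log-likelihood ratio between $s$ and $-s$ is therefore bounded by $C\beta\min\{1,(\Lambda^{10}c_\lambda/P(\Omega))^{1/2}\}$. The conditional Kullback–Leibler divergence is at most a constant times the square of this bound.

Let $v^j$ be $v$ with sign $j$ flipped. For each row, exactly one index $j$ changes $s$. By the chain rule and the spending cap, the laws $\mathbb P_v$ of the transcript satisfy
$$\sum_j\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^j})\le C\beta^2\Lambda^{10}\,\mathcal C/P(\Omega).\tag{11}$$

**4°. Assouad's argument.** Let $\overline{\mathrm{KL}}$ be the average of these divergences over $v$ and $j$. By Pinsker's and Jensen's inequalities, the average error fraction is at least $\frac12(1-(\overline{\mathrm{KL}}/2)^{1/2})$. Step 1° forces $\overline{\mathrm{KL}}\ge1/8$. Comparing with (11) proves the lemma. ∎

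### B.3 Proof of Theorem 2

**1°. Gaussian rows and the basic bound.** Call a row *Gaussian* if $(\theta,o)\sim\mathcal N(0,I_{d+1})$ and all its completions are exact. Whatever the response, the objective of such rows has Hessian $\mathbb E[(u'*\varphi_1)(\theta^\top x)\theta\theta^\top]$. The function $u'*\varphi_1$ is continuous and positive. Also $\mathbb E[\theta\theta^\top\mathbf 1\{|\theta^\top x|\le3\}]\succeq I/2$ for $\|x\|\le1$. So this objective is $2\mu_0$-strongly convex on the unit ball, for some $\mu_0=\mu_0(u)>0$.

Take $X$ to be the unit ball and $y=u(o+\theta^\top x_v)+\mathcal N(0,1)$, where $x_v=2\epsilon v/\sqrt d$ and $v\in\{\pm1\}^d$. The signs of an $\epsilon$-accurate estimate have expected error fraction at most $1/4$. Flipping one sign changes the law of a row by divergence at most $8L_u^2\epsilon^2/d$. Capping the spending and applying Assouad's argument as above gives $\mathrm{Cost}^*(\epsilon)\ge d/(C\epsilon^2)$.

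Since $P(1)\le e^r$, this covers every $\delta$ in the definition of $\Phi^-$ with $\Omega(\delta)<3$.

**2°. Duality.** Fix $\delta\in[C_1\epsilon,1]$ with $\Omega(\delta)\ge3$, where $C_1$ is chosen below. Put $\Omega=\Omega(\delta)-2$. The distance from $u-H_0$ to $\mathbb B_{\Omega+1}$ exceeds $\delta$.

The space $\mathbb B_{\Omega+1}$ is weak-$*$ closed in $L^\infty$, because it is the annihilator of the Schwartz functions with spectrum outside $[-\Omega-1,\Omega+1]$. By the Hahn–Banach theorem, there is a real $\nu$ with $\|\nu\|_1=1$ that annihilates it and satisfies
$$\delta':=\int(u-H_0)\,\nu\ge\delta .$$
In particular, $\hat\nu=0$ on $[-\Omega-1,\Omega+1]$.

In the construction of Appendix B.2, take $\zeta=o$, $y=u(o)$ and
$$\nu_\pm(o,z)=\pm\tfrac12\nu(z)\,b(z-o),\qquad\pi=|\nu_+|+|\nu_+|*b_\Omega,$$
with convolution in $z$. Then $\pi$ has mass $1$. Condition (9) holds because $b$ has spectrum in $[-1,1]$. Under $\pi$, the law of $z-o$ is a mixture of $b$ and $b*b_\Omega$, so its fourth moment is at most $C$.

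**3°. The instances.** Let $\bar g$ be the mean gradient of a hard row at $x_0$ when $\beta=0$. Then $\|\bar g\|\le C$. Let each row be hard with probability $1/2$. Otherwise let it be Gaussian, with $y=u(o+\theta^\top x_0)+\theta^\top\bar g$.

Denote the objective by $f_v$, and by $f_0$ when $\beta=0$. By construction, $\nabla f_0(x_0)=0$. The hard rows contribute a convex function, so every $f_v$ is $\mu_0$-strongly convex.

For hard rows, $|u(o+\theta^\top x)-y|\le L_u|\theta^\top x|$ and $\|\theta\|^2=4(z-o)^2+4\|QR(1)\|^2+d_2$. Their law is at most twice the law for $\beta=0$, under which $z-o$, $R$ and $\xi$ are independent. Together with $\mathbb E\xi\xi^\top=I$, this gives (2) for some $A_0=A_0(u)$. The Gaussian rows satisfy (2) as well.

**4°. An accurate solution reveals $v$.** Let $g_v=\nabla f_v-\nabla f_0$. We have $\mathbb Es=0$, $\mathbb E[s\xi]=v/\sqrt{d_2}$ and
$$\iint(u(z)-u(o))\,\nu(z)\,b(z-o)\,do\,dz=\delta' .$$
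Hence
$$g_v(x_0)=\big(0,\ \Delta v/\sqrt{d_2}\big),\qquad\Delta=\beta\delta'/4 .$$
Since $|\nu_\pm|\le\pi$, the map $g_v$ is $C\beta$-Lipschitz. Strong convexity gives $\|x_v^*-x_0\|\le\Delta/\mu_0$.

Choose $\beta$ so that $\Delta=C_2\epsilon$. Then $\beta\le4C_2/C_1$. Given $C_2$, take $C_1$ so large that $\beta\le1/2$ and $\|g_v(x_v^*)-g_v(x_0)\|\le\Delta/10$.

For small $\epsilon$, the second block of $x_v^*$ lies inside its ball. Writing $\nabla''$ for the second block of the gradient, we get $\nabla''f_v(x_v^*)=0$. Therefore
$$\big\|\nabla''f_0(x_v^*)+\Delta v/\sqrt{d_2}\big\|\le\Delta/10 .$$

Given an $\epsilon$-accurate $\hat x$, estimate $v$ by $-\operatorname{sign}\nabla''f_0(\hat x)$. The error fraction is at most $\|\nabla''f_0(\hat x)+\Delta v/\sqrt{d_2}\|^2/\Delta^2$. As $\nabla f_0$ is $C$-Lipschitz, its expectation is at most $C/C_2^2+1/50$. This is below $1/3$ for large $C_2$.

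We have $e^\Lambda\ge(\delta/\epsilon)^2P(\Omega)$, $\Lambda\ge2\log(1/\epsilon)$ and $\beta\le C\epsilon/\delta$. Lemma 5 now gives
$$\mathrm{Cost}^*(\epsilon)\ge\frac{d(\delta/\epsilon)^2P(\Omega)}{C\Lambda^{10}} .$$
Taking the supremum over $\delta$ finishes the proof. ∎

### B.4 Proof of Proposition 1

We use hard rows only, with $\Omega=\bar\Omega-1$ and $o=0$. The side information is $\zeta=(w,y_1)\in\mathbb R\times\{\pm1\}$, and $y=2w+y_1$. Put
$$\beta'=4\epsilon/\delta,\qquad h_s=-s\beta'\delta/2,\qquad S=\sin(\bar\Omega(z+h_s)).$$
Given $s$, let $(w,y_1,z)$ have density
$$\tfrac12\,b(w)\,b(z-w)\,(1+s\beta'S)\,\big(1+y_1(h_s+\delta S)\big).\tag{12}$$
This is positive. It has mass $1$ because $b*b$ has spectrum in $[-1,1]$.

Given $z$ and $s$, the variables $w$ and $z-w$ are exchangeable, so $2w$ has mean $z$. The variable $y_1$ has mean $h_s+\delta S$. Hence
$$\mathbb E[y\mid\theta]=u(z+h_s)=u(\theta^\top x_v^*),\qquad x_v^*=\big(\iota/2,\ -2\epsilon v/\sqrt{d_2}\big),$$
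and $x_v^*$ is interior to $X$.

The law of $\theta$ is within a factor $2$ of one under which $z\sim b*b$, $R$ and $\xi$ are independent and centered. The variable $w$ has a bounded fourth moment, and $u'\in[1/2,3/2]$. So (2) and strong convexity hold with absolute constants.

Expand the last two factors of (12), using $S^2=(1-\cos(2\bar\Omega(z+h_s)))/2$. The constant term is $1+y_1(h_s+s\beta'\delta/2)=1$. Take
$$\pi=\tfrac12b(w)b(z-w)\big(1+y_1\delta\sin(\bar\Omega z)\big).$$
Then (12) minus $\pi$ equals $\frac12b(w)b(z-w)$ times a trigonometric polynomial in $z$. Its frequencies are $\bar\Omega$ and $2\bar\Omega$, and its modulus is at most
$$\delta\bar\Omega|h_s|+\beta'(1+|h_s|)+\beta'\delta/2\le2\beta' .$$

We have $\pi\ge\frac38b(w)b(z-w)$. Also $b*b_\Omega\le Cb$ for $\Omega\ge1$, as one sees by splitting the convolution at half the modulus of its argument. The difference can therefore be written as $\beta\nu_s$, where $\beta=C\beta'\le1/2$ and (9) holds.

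Finally, $-\operatorname{sign}\hat x''$ estimates $v$ with expected error fraction at most $\mathbb E\|\hat x-x_v^*\|^2/(4\epsilon^2)\le1/4$. Lemma 5 gives the claim. ∎

## C Proofs in Section 4

We verify the bandwidths in Table 1. A linear link equals $H_0$. The other three links are bounded, so $H_0\in\mathbb B_1$. It suffices to estimate the distance $\mathcal E(\Omega)$ from $u$ to $\mathbb B_\Omega$.

**Probit and logistic links.** Both satisfy
$$u(z)=\frac12+\frac1\pi\int_0^\infty g(\omega)\sin(\omega z)\,d\omega,$$
with the decreasing functions $g(\omega)=e^{-\omega^2/(2\gamma^2)}/\omega$ and $g(\omega)=(\pi/\gamma)/\sinh(\pi\omega/\gamma)$, respectively. Truncating the integral gives $\mathcal E(\Omega)\le\pi^{-1}\int_\Omega^\infty g$.

The function $\nu(z)=k(z)\sin((\Omega+2)z)$ annihilates $\mathbb B_\Omega$ and has $\|\nu\|_1\le1$. Since $\hat k$ is nonnegative and supported in $[-1,1]$,
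$$\mathcal E(\Omega)\ge\int u\nu=\frac1{2\pi}\int_0^\infty g(\omega)\hat k(\omega-\Omega-2)\,d\omega\ge k(0)\,g(\Omega+3).$$
Inverting the two bounds gives the stated formulas.

**Huber link.** We already know that $\mathcal E(\Omega)\le C/\Omega$. Let $H$ be a best approximation. By (5),
$$\|H'\|_\infty\le\|(u*b_\Omega)'\|_\infty+\Omega\|H-u*b_\Omega\|_\infty\le C,$$
and so $\|H''\|_\infty\le C\Omega$. The second difference of $u$ at a kink, with step $t\le1/\gamma$, has modulus $\gamma t$. Hence $\gamma t\le4\mathcal E(\Omega)+C\Omega t^2$. Taking $t$ to be a small multiple of $1/\Omega$ gives $\mathcal E(\Omega)\ge1/(C\Omega)$. ∎
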